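\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools,enumitem}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\PP}{\mathsf P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inv}{inv}

\title{Relaxation gaps can be locally dense\\ in state-constrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
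We construct a nonempty $C^3$-open set of state-constrained optimal control problems in which the problems with a Young measure and occupation measure relaxation gap are dense, and in which every relaxed minimizer is abnormal. The dynamics, costs, constraint functions, initial point and horizon may all be perturbed. The set contains a problem with quadratic data on a polyhedral Lipschitz domain, so the same happens among polynomial problems of any fixed degree at least two. The control set is finite, the dimension is large, and the domain has re-entrant corners; smooth boundaries are not covered.
\end{abstract}

\section{Introduction}

Moment-sum-of-squares hierarchies for optimal control \cite{OCP08} converge to the value of the occupation measure relaxation. Under state or endpoint constraints, this value may lie strictly below that of the original problem \cite{AKR2,PV}. The known examples are finely tuned, and for ordinary differential equations such a gap is regarded as rare and pathological; see for instance \cite{LFFHK}. Augier, Korda and Rios-Zertuche \cite{AKR} proved that there is no gap when the relaxed value is unaffected by an infinitesimal shrinking of the constraint sets. They asked whether the gap phenomenon has any genericity or structural stability properties.

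Finite-dimensional optimization suggests an answer. There, constraint qualifications hold for generic data and survive small perturbations. One would therefore expect that an arbitrarily small change of a control problem removes the gap, and that the gap does not come back under further small changes. This is the property one needs when the data are known only approximately.

We show that this expectation is false for domains with re-entrant corners. There is an open set of problems in which gaps are dense. No sufficient condition for the absence of a gap that is stable under perturbation can hold anywhere in this set. The situation resembles the Newhouse phenomenon in dynamics \cite{Newhouse}: each homoclinic tangency is destroyed by a small perturbation, and yet tangencies are dense in an open set of diffeomorphisms.

\section{Problem statement}

Fix a dimension $d$, a finite set of controls $U$, and a family $\mathcal C$ of nonempty subsets of $\{0,\dots,p\}$. A \emph{problem} is a tuple
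\[\PP=(f,L,g,h_0,\dots,h_p,\psi_1,\dots,\psi_4,\mathbf x_0,T),\]
where the controlled vector field $f(t,x,u)$, the Lagrangian $L(t,x,u)$ and the functions $g,h_k,\psi_i\colon\R^d\to\R$ are of class $C^3$. We give the set of problems the topology of $C^3$ convergence on compact sets. The domain and the target are
\[\Omega=\{h>0\},\quad h=\max_{I\in\mathcal C}\min_{k\in I}h_k,\qquad X=\{x\in\Omega:\psi_1(x),\dots,\psi_4(x)>0\}.\]
The sets $\overline\Omega$ and $\overline X$ are defined by the corresponding non-strict inequalities. They are the closures of $\Omega$ and $X$ wherever the differentials of the constraint functions are linearly independent. The max--min form covers all closed semialgebraic sets, and in particular the avoidance of polyhedral obstacles.

A \emph{Young measure} is a measurable family $\nu=(\nu_t)_{t\in[0,T]}$ of probability measures on $U$. Its curve $\gamma$ solves $\gamma'(t)=\int_Uf(t,\gamma(t),u)\,d\nu_t(u)$ with $\gamma(0)=\mathbf x_0$. The relaxed value is
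\[\My(\overline\Omega,\overline X)=\inf\Big\{\int_0^T\!\!\int_UL(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)):\ \gamma([0,T])\subset\overline\Omega,\ \gamma(T)\in\overline X\Big\}.\]
The classical value $\Mc(\overline\Omega,\overline X)$ is the same infimum restricted to $\nu_t=\delta_{u(t)}$. The values for $(\Omega,X)$ are defined likewise. The occupation measure value $\Mo$ equals $\My$ \cite[Lem.~1]{AKR}, so we only work with $\My$. The problem has a \emph{gap} if $\My(\overline\Omega,\overline X)<\Mc(\overline\Omega,\overline X)$.

Given an admissible $\nu$ and any Young measure $\nu'$, let $v$ be the derivative at $a=0$ of the curve of $(1-a)\nu+a\nu'$. We call $\nu$ \emph{normal} if $\nu'$ can be chosen so that
\begin{equation}\label{eq:normal}
\begin{aligned}
dh_k(\gamma(t))\,v(t)&>0&&\text{whenever }h_k(\gamma(t))=h(\gamma(t))=0,\\
d\psi_i(\gamma(T))\,v(T)&>0&&\text{whenever }\psi_i(\gamma(T))=0,
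\end{aligned}
\end{equation}
and \emph{abnormal} otherwise. By the Hahn--Banach theorem, abnormality means that $\nu$ satisfies the Pontryagin Maximum Principle with zero cost multiplier.

\subsection{Previously known results}\label{sec:previous}

There is no gap under convexity assumptions \cite{V93}. For open targets, there is none under an inward pointing condition \cite{FR}, \cite[Th.~8]{AKR}. There is also none when
\begin{equation}\label{eq:AKR}
\My(\Omega,X)=\My(\overline\Omega,\overline X),
\end{equation}
because $\Mc(\Omega,X)=\My(\Omega,X)$ under the usual growth and Lipschitz hypotheses \cite[Th.~4]{AKR}. Another family of criteria, going back to Warga \cite{Warga}, deduces the absence of a gap from normality; see \cite{PV,FM}.

The gap bound of \cite[Sec.~5]{AKR} shows that a single gap is always fragile. Indeed, subtract $a$ from all constraint functions. The resulting values satisfy $\My(a)\le\Mc(a)\le\My(a')$ for $a<a'$. A gap thus requires a jump of a monotone function, and occurs for at most countably many $a$. The question is whether these exceptional problems are nowhere dense.

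In neighboring settings the analogous answer is positive. Constraint qualifications are generic in nonlinear programming \cite{SR}, also for max--min constraints \cite{JRS}. For polynomial programs the standard regularity conditions hold outside a proper algebraic set of coefficients \cite{Nie}. For control-affine systems with quadratic cost and no state or control constraints, an open and dense set of systems with at least two inputs has no nontrivial singular minimizers \cite{CJT}. The sub-Riemannian distance from a point is smooth on an open and dense set \cite{Agrachev}; see \cite{BB} for systems with drift.

\subsection{Contributions and outline}

For $r\in\R$, let $\PP^r$ be the problem obtained from $\PP$ by replacing $\psi_4$ with $\psi_4+r$.

\begin{theorem}[Locally dense gaps]\label{thm:main}
There are $d$, $U$, $\mathcal C$ and a problem $\PP_0$ such that:
\begin{enumerate}[label=(\alph*)]
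\item $f$ and $L$ are autonomous polynomials of degree at most two, $g=0$, and $\mathbf x_0\in\Omega$;
\item the functions $h_k,\psi_i$ are affine, with linearly independent differentials;
\item a convex combination of the fields $f(\cdot,u)$ strictly increases every $h_k$.
\end{enumerate}
Moreover, there are an open neighborhood $\mathcal N$ of $\PP_0$ and $r_*>0$ such that, for every $\PP\in\mathcal N$:
\begin{enumerate}[label=(\roman*)]
\item the set of $r\in(-r_*,r_*)$ for which $\PP^r$ has a gap is countable and dense in this interval;
\item for $|r|<r_*$, the relaxation of $\PP^r$ has a unique minimizer, and it is abnormal;
\item for $|r|<r_*$, the problem $\PP^r$ satisfies $\Mc(\overline\Omega,\overline X)=\My(\Omega,X)<\infty$.
\end{enumerate}
The same holds, except for (c), for problems with a free endpoint, $\overline X=\overline\Omega$, the $\psi_i$ being imposed as additional state constraints.
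\end{theorem}

By (b), the domain of $\PP_0$ is a polyhedral Lipschitz domain whose walls are in general position. By (iii), condition \eqref{eq:AKR} is necessary as well as sufficient in $\mathcal N$. All trajectories of the problems in $\mathcal N$ stay in a fixed ball, so the constraint sets can also be made compact. Since (i) only requires changing one additive constant, we get at once:

\begin{corollary}
The problems with a gap are dense in $\mathcal N$. They are also dense among the $C^\infty$ problems in $\mathcal N$, in the $C^\infty$ topology. For these $d,U,\mathcal C$ and polynomial data of any fixed degree at least two, they are dense in a nonempty open set of coefficients. In particular, they do not lie in a proper algebraic subset.
\end{corollary}

By Section \ref{sec:previous}, ``dense'' cannot be improved to ``open''.

The idea is to make the optimal trajectories solve an infinite knapsack problem. They are pushed into a corner of $\overline\Omega$ and leave it along a self-similar spiral. At the turn of size $\rho^k$, where $\rho=3/4$, they can follow either of two loops. One loop consumes about $\rho^{2k}$ more of a resource, lowers the cost by a proportional amount, and earns a bonus of order $\rho^{3k}$. Since $\rho^2>\frac12$, every budget $r$ can be spent exactly. Since $\rho^3<\frac12$, it is optimal to spend it greedily. A gap occurs precisely when the greedy expansion of $r$ terminates. The main work is to show that this description of the global minimizers survives all perturbations.

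Greedy expansions are due to R\'enyi \cite{Renyi}, and the use of overlapping contractions to obtain robustness is borrowed from blenders \cite{BD}. Stable self-similar chattering of extremals goes back to Kupka \cite{Kupka}. Infinitely many binary choices also appear, for a different purpose, in the recent counterexample to the Sard conjecture \cite{WZ}.

Section \ref{sec:cone} builds the spirals and Section \ref{sec:model} defines $\PP_0$. Section \ref{sec:rigid} shows that only the spirals matter. Theorem \ref{thm:main} is proved in Section \ref{sec:dense}.

\section{A cone with two optimal loops}\label{sec:cone}

We write $|\cdot|$ for the $\ell^1$ norm and $S$ for the sum of the coordinates. We put $\one=(1,1,1,1)$ and $\rho=3/4$. Inequalities between vectors are coordinatewise. A \emph{monotone path} is a nondecreasing curve $y$ in $\R^4_+$ with $S(y(s))=s$. For $Q'\le Q$, let $[Q',Q]$ be the monotone path from $Q'$ to $Q$ that raises the coordinates $1,2,3,4$ one at a time, in this order. It depends in a Lipschitz way on $(Q',Q)$. Integration by parts shows that $\int_0^sy\otimes dy$ is $O(s)$-Lipschitz in $y$ for the uniform norm.

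\subsection{The loops}

Let $\xi(y)=2y_1+y_2-y_3-2y_4$ and $\zeta(y)=-y_1+y_2+y_3-y_4$. The form $\omega_0(y,y')=\xi(y)\zeta(y')-\zeta(y)\xi(y')$ satisfies $\omega_0(e_1,e_4)=-4$, and $\omega_0(e_a,e_b)\ge1$ for the other pairs $a<b$. For $\iota\in\{0,1\}$ and $t\in[0,1]$, put
\[\Gamma^\iota(t)=\rho^{1-t}\Big(\one+\frac{2\iota-1}{80}\big[(1-\cos2\pi t)(1,0,0,-1)-\sin(2\pi t)(-1,1,1,-1)\big]\Big).\]
These curves join $\rho\one$ to $\one$, and all their coordinates are strictly increasing. The function $\xi(\Gamma^\iota)$ has the sign of $2\iota-1$. The function $\omega_0(\Gamma^\iota,\dot\Gamma^\iota)$ is a positive multiple of $\rho^{2-2t}(1-\cos2\pi t)$, the same for both $\iota$.

Let $m$ be a large even integer. Put $j_n=1$ for even $n$ and $j_n=4$ for odd $n$. Define \emph{nodes} $P^\iota_n=\Gamma^\iota(1-n/m)$ for $0\le n\le m$, except that for odd $n$ the first coordinate is copied from $P^\iota_{n-1}$ and the fourth from $P^\iota_{n+1}$. Then coordinate $j_n$ of $P^\iota_n-P^\iota_{n+1}$ vanishes, and the other three are positive.

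For each $\iota$ and each coordinate, list the distinct values in $(\rho,1)$ taken at the nodes. Move them by $O(1/m)$, keeping their order, so that the logarithms of all the listed values and of $\rho$ are linearly independent over $\mathbb Q$. Let $\Pi^\iota$ be the polygon from $\rho\one$ to $\one$ formed by the \emph{links} $[P^\iota_{n+1},P^\iota_n]$. Each link has three \emph{edges}. Let
\[K=\R_+(\Pi^0\cup\Pi^1).\]

Suppose that $y=ay'$ with $y,y'\in\Pi^0\cup\Pi^1$. At least two coordinates are constant on both of the edges containing $y$ and $y'$, so independence forces $a\in\{1,\rho,\rho^{-1}\}$. If $a\ne1$, the two points are $\rho\one$ and $\one$. By the same argument, a point of $\Pi^0\cap\Pi^1$ has two coordinates in $\{\rho,1\}$, so it lies on the first two edges, or on the last two edges, of both polygons. The second edges have different first coordinates, and the next-to-last edges have different fourth coordinates. Hence $\Pi^0\cap\Pi^1$ consists of the shorter first edge and the shorter last edge. The rays of $K$ therefore form a directed graph whose only directed cycles are the two loops. At each node there is one incoming and one outgoing direction.

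For $\sigma=(\sigma_0,\sigma_1,\dots)\in\{0,1\}^{\mathbb N}$, the polygons $\rho^k\Pi^{\sigma_k}$ form a monotone path $\Pi^\sigma\colon[0,4]\to K$ from $0$ to $\one$. We number its nodes backwards: $P_{km+n}=\rho^kP^{\sigma_k}_n$.

As $m\to\infty$, line integrals over $\Pi^\iota$ converge to those over $\Gamma^\iota$. So for large $m$,
\begin{equation}\label{eq:moments}
b_i:=\int_{\Pi^1}\xi\,S^{i-2}\,dS-\int_{\Pi^0}\xi\,S^{i-2}\,dS>0,\qquad i=2,3.
\end{equation}
For the same reason there are numbers $a_m\to0$ such that, with $\omega=\omega_0+a_m\,\xi\wedge S$, the \emph{area}
\[\A(y)=\int\omega(y,dy)\]
takes the same value $A$ on $\Pi^0$ and $\Pi^1$. For large $m$, the numbers $\omega_{ab}=\omega(e_a,e_b)$ satisfy $\omega_{14}\ge-5$, and $\omega_{ab}\ge\frac12$ for the other pairs $a<b$.

For $y\in\Pi^\iota$, let $W(y)$ be $\rho^2A/(1-\rho^2)$ plus the area of $\Pi^\iota$ up to $y$. This is consistent on $\Pi^0\cap\Pi^1$, and $W(\rho\one)=\rho^2W(\one)$. So $W$ extends to a continuous $2$-homogeneous function on $K$. Since $\omega_0(\Gamma^\iota,\dot\Gamma^\iota)$ is nonnegative with positive integral, $W$ has a positive lower bound on the polygons that is independent of large $m$.

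\subsection{Gates}

At a node $P=P_n^\iota$, put $\hat y_i=S(P)\,y_i/P_i$. The \emph{gate} at $P$ is the triple of linear forms $G_P=(\alpha,\beta,\beta')$ given by
\begin{align*}
\beta&=\hat y_2+\hat y_3-2\hat y_1,&\beta'&=2\hat y_2+\hat y_3-3\hat y_1&&(n\text{ odd}),\\
\beta&=\hat y_1+\hat y_4-2\hat y_2,&\beta'&=\hat y_1+\hat y_4-2\hat y_3&&(n\text{ even}),
\end{align*}
and by $\alpha+\beta+\beta'=\hat y_{5-j_n}-\hat y_{j_n}$. Its kernel is $\R P$. The edges meeting at $P$ have directions $e_3,e_2$ for odd $n$, and $e_4,e_1$ for even $n$. Thus
\begin{equation}\label{eq:signs}
\text{along both edges at $P$, $\alpha$ strictly decreases and $\beta,\beta'$ strictly increase.}
\end{equation}
We also attach to $P$ the quadratic form
\[\W_P(y)=W(P)\frac{y_1y_4}{P_1P_4}+\omega(P,y)\frac{S(y)}{S(P)},\]
where $P_1,P_4$ are the coordinates of $P$. It agrees with $W$ on $\R_+P$. Both $G_P$ and $\W_P$ depend only on the ray of the node. For a link $[P',P]$ whose constant coordinate is $j$, put
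\[\chi(Q,Q')=\big(G_P(Q),\,G_{P'}(Q'),\,Q_j-Q'_j\big)\in\R^7 .\]

\begin{lemma}\label{lem:link}
Let $m$ be large. For each link $[P',P]$ there is a quadratic form
\[F(Q,Q')=S(Q)\,\langle\mu,\chi(Q,Q')\rangle+F_2(\chi(Q,Q')),\]
with $F_2$ quadratic and all entries of $\mu$ positive, such that every monotone path $y$ from $Q'$ to $Q$ satisfies
\[\W_P(Q)-\W_{P'}(Q')-\A(y)\ge F(Q,Q')+\tfrac16\int\big|y-[Q',Q]\big|\,ds .\]
Equality holds if $y=[Q',Q]$ and $Q_j=Q'_j$.
\end{lemma}

\begin{proof}
Put $v=Q-Q'$. For $a<b$, put $\inv_{ab}=\iint_{s'<s}\dot y_b(s')\dot y_a(s)\,ds'ds\le v_av_b$. Then
\[\A(y)=\omega(Q',Q)+\sum_{a<b}\omega_{ab}(v_av_b-2\inv_{ab}).\]
Define
\[F=\W_P(Q)-\W_{P'}(Q')-\omega(Q',Q)-\sum_{a<b}\omega_{ab}v_av_b-11v_1v_4 .\]
The left-hand side in the lemma equals $F+11v_1v_4+2\sum\omega_{ab}\inv_{ab}$, which is at least $F+\sum\inv_{ab}$. The sum of the first $l$ coordinates of $[Q',Q]-y$ is nonnegative and has integral $\sum_{a\le l<b}\inv_{ab}$. So $\int|y-[Q',Q]|\le6\sum\inv_{ab}$. This gives the inequality and the case of equality.

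The map $\chi$ is onto, with a right inverse bounded independently of $m$. Its kernel is $\R(P,P')$, on which $F$ vanishes by the definition of $W$. So $F$ has the stated form, and its differential at $(P,P')$ is $S(P)\langle\mu,\chi\rangle$. Since $|P-P'|=O(1/m)$, the terms involving $\omega$ in this differential cancel up to a linear form of norm $O(1/m)$. Up to such a form, the differential is $W(P)$ times
\[\frac{Q_1}{P_1}+\frac{Q_4}{P_4}-\frac{Q'_1}{P'_1}-\frac{Q'_4}{P'_4}=\frac{S(G_P(Q))}{S(P)}+\frac{S(G_{P'}(Q'))}{S(P')}+\frac{2(Q_j-Q'_j)}{P_j}.\]
The lower bound on $W$ now shows that $\mu$ has positive entries for large $m$.
\end{proof}

We fix $m$ from now on. The positive constants $c_0,C_0$ depend only on the objects constructed so far, and may change from line to line. Given $\sigma$, we write $G_n,\W_n$ for the objects attached to the node $P_n$ of $\Pi^\sigma$, and $\chi_n,F_n$ for those attached to the link $[P_{n+1},P_n]$.

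\begin{lemma}\label{lem:rec}
For every $\sigma$ and all vectors $V_0,V_1,\ldots\in\R^4$,
\[|V_n|\le C_0\Big(|V_0|+\sum_{l<n}\rho^{(n-l)/m}\,|\chi_l(V_l,V_{l+1})|\Big).\]
\end{lemma}

\begin{proof}
We have $|V_{l+1}-T_lV_l|\le C_0|\chi_l(V_l,V_{l+1})|$, where $T_lV=(V_{j_l}/P_{l,j_l})P_{l+1}$. Since $T_lP_l=P_{l+1}$, the norm of $T_{n-1}\cdots T_l$ is at most $C_0|P_n|/|P_l|\le C_0\rho^{(n-l)/m}$.
\end{proof}

By \eqref{eq:signs}, we can fix $\eps_0\in(0,1)$ such that every $y\in K$ with $|y-\one|\le\eps_0$ and $G_\one(y)\ge0$ is a multiple of $\one$.

\begin{lemma}\label{lem:tube}
Given $c_1,\eps_2>0$, the following holds for all small $\eps>0$. Let $y$ be a monotone path from $0$ to a point $Q$ such that
\begin{gather*}
\dist(y(\cdot),K)\le10\eps,\qquad|Q-\one|\le\eps_0,\qquad G_\one(Q)\ge-\eps,\\
\W_\one(Q)-\A(y)+c_1|Q-\one|\le\eps.
\end{gather*}
Then $|S(Q)-4|\le\eps_2$, and there is $\tau\in\{0,1\}^{\mathbb N}$ such that $|y-\Pi^\tau|\le\eps_2$ wherever both paths are defined.
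\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, it suffices to show that $y=\Pi^\tau$ for some $\tau$ when $\eps=0$. In this case $Q\in\R\one$, so $\W_\one(Q)=W(Q)$.

Let $I$ be an edge with direction $e_i$. On the sector $\R_+I$, the function $W$ is a quadratic form whose derivative along $e_i$ is $\omega(y,e_i)$. Hence $W\circ y$ is a continuous selection of finitely many Lipschitz functions, and so it is Lipschitz. For almost every $s$ with $y(s)\in\R_+I$, we have $\dot y=ae_i+by$. Here $b\ge0$, because the other coordinates are nondecreasing. Thus
\[\tfrac d{ds}W(y)-\omega(y,\dot y)=2bW(y)\ge0 .\]
The last hypothesis now forces $Q=\one$ and $b=0$ almost everywhere. So $\dot y=e_i$ almost everywhere in each sector, and the ray of $y$ runs forward along the directed graph. Read backwards from $\one$, the path is a succession of rescaled loops.
\end{proof}

\section{The model problem and its perturbations}\label{sec:model}

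The problem $\PP_0$ depends on parameters $\eps,\Lambda,\lambda>0$ and $z_0\in\R$. They are fixed, in this order, in Sections \ref{sec:rigid} and \ref{sec:dense}.

For each edge $I$ of $\Pi^0$ or $\Pi^1$, choose finitely many linear \emph{tube forms} that are positive on $I$, and such that $\dist(y,\R_+I)\le\eps|y|$ wherever they are all nonnegative. Let $\ell_1,\dots,\ell_{p-1}$ list the tube forms and the forms of all the gates, the gate on $\R_+\one$ being listed once. Let $\mathcal K_I$ consist of the indices of
\begin{itemize}
\item the tube forms of $I$;
\item the form $\alpha$ of the node at which $I$ ends, if there is one;
\item the forms $\beta,\beta'$ of the node at which $I$ starts, if there is one.
\end{itemize}
Put $\kappa=1/(2p)$, and define $\ell_p$ by
\begin{equation}\label{eq:dummy}
\sum_{k=1}^p(\ell_k+\kappa S)=-S .
\end{equation}

The state is $x=(Y,Z,z)\in\R^4\times\R^{p+1}\times\R$, with $Z=(Z_0,\dots,Z_p)$. The set $U$ is the standard basis of $\R^4\times\R^{p+1}$, and we write $u=(u_Y,u_Z)$. Take $T=6$, $\mathbf x_0=(0,0,z_0)$, $g=0$, and
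\begin{gather*}
h_0=S(Y)+S(Z)-2,\qquad h_k=\ell_k(Y)+Z_k-\kappa(S(Z)-1)\quad(1\le k\le p),\\
\psi_i=Y_i-1\quad(i=1,2,3),\qquad\psi_4=-z .
\end{gather*}
The family $\mathcal C$ consists of $\{1,\dots,p\}$ and of the sets $\{0\}\cup\mathcal K_I$. Finally, put
\begin{gather*}
\Phi(Y,Z)=Y_1+Y_2+Y_3+Z_0+3\sum_{k\ge1}Z_k,\qquad B(x,u)=\Lambda\Phi(u)+\sum_{k\ge1}Z_k-\omega(Y,u_Y),\\
f(x,u)=\big(u,\;B(x,u)+\lambda\xi(Y)\big),\qquad L(x,u)=B(x,u)-\lambda\xi(Y)(1+S(Y)).
\end{gather*}
Properties (a) and (b) of Theorem \ref{thm:main} are clear. For (c), average the controls that raise $Z_1,\dots,Z_p$.

For a problem $\PP$ near $\PP_0$, we rescale time so that $T=6$. We identify a Young measure with its primitive $\Xi(t)=(Y(t),Z(t))=\int_0^t\!\int_Uu\,d\nu_{t'}(u)\,dt'$, which we call a \emph{control}. Thus $\Xi$ is nondecreasing and $|\Xi(t)|=t$. From now on $Y$ and $Z$ denote the components of $\Xi$. A control is \emph{feasible} if its curve for $\PP$ stays in $\overline\Omega$ and ends with $\psi_1,\psi_2,\psi_3\ge0$. Let $J(\Xi)$ be its cost, and let $R(\Xi)=-\psi_4(\gamma(6))$ be its \emph{resource}. The relaxation of $\PP^r$ minimizes $J$ over the feasible controls with $R\le r$. For $\PP_0$ we have
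\begin{equation}\label{eq:RJ}
R=z_0+\B+\lambda\int_0^6\xi(Y)\,dt,\qquad J=\B-\lambda\int_0^6\xi(Y)(1+S(Y))\,dt,
\end{equation}
where
\[\B(\Xi)=\Lambda\Phi(\Xi(6))+\int_0^6\sum_{k\ge1}Z_k\,dt-\A(Y).\]

For each of the quantities $h_k(\gamma(t))$, $\psi_i(\gamma(t))$ and the cost at time $t$, let $E(t;\Xi)$ be its value for $\PP$ minus its value for $\PP_0$, with the same control. We write $E_k$ for the error in $h_k$. The symbol $\Delta$ denotes the difference between the quantities attached to two controls. The next lemma is proved in Appendix \ref{appendix}.

\begin{lemma}\label{lem:errors}
For every $\eta>0$, the following hold for all $\PP$ in a neighborhood of $\PP_0$.
\begin{enumerate}[label=E\arabic*.,ref=E\arabic*,leftmargin=*]
\item\label{E1} $|E|\le\eta$ and $|\partial_tE|\le\eta$.
\item\label{E2} $|\Delta E(t)|\le\eta\big(|\Delta\Xi(t)|+\int_0^t|\Delta\Xi|\big)$.
\item\label{E3} Consider the controls with a given restriction to $[0,t_0]$, and put $\Xi_0(s)=\Xi(t_0+s)-\Xi(t_0)$. There is a linear form $E'$ of norm at most $\eta$, common to all of them, such that
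\[|E(t_0+s)-E(t_0)-E'(\Xi_0(s))|\le\eta s^2.\]
For any two of them and for $t\ge t_0+s$,
\[|\Delta E(t)|\le\eta\Big(\sup_{[t_0+s,t]}|\Delta\Xi|+\Big|\Delta\int_0^s\Xi_0\otimes d\Xi_0\Big|+s^3\Big).\]
\end{enumerate}
\end{lemma}

The number $\eta$ is chosen last, and it determines $\mathcal N$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $\PP_0$. They never depend on $\eta$, on $\PP\in\mathcal N$, on $\sigma$ or on a control.

\subsection{The spiral controls}

Consider the controls with $Y=0$ and $\dot Z_k\le2\kappa$ for $k\ge1$. By \ref{E1} and \ref{E2}, the equations
\begin{equation}\label{eq:prep}
Z_k(t)=\big(\kappa(t-1)-E_k(t;\Xi)\big)^+\quad(k\ge1),\qquad Z_0=t-\sum_{k\ge1}Z_k,
\end{equation}
define a contraction of this set in the uniform norm. Along its fixed point, the functions $h_1,\dots,h_p$ are nonnegative, and they vanish for $t\ge3/2$. Let $t_*=2+O(\eta)$ be the time at which $h_0$ vanishes, and put $T_*=6-t_*$. On $[3/2,t_*]$ we have $0<\dot Z_1<1$, so this control is not classical.

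Given a monotone path $y$ on $[0,T_*]$, continue this control after $t_*$ by keeping $Z$ constant and setting $Y(t_*+s)=y(s)$. For $k\ge1$, the value of $h_k$ at time $t_*+s$ is then
\begin{equation}\label{eq:Hbar}
\ell_k(y(s))+E_k(t_*+s)-E_k(t_*).
\end{equation}

\begin{lemma}\label{lem:spiral}
For each $\sigma$ there is a feasible control $\Xi^\sigma$ of this form, whose path $y^\sigma$ is made of links $[\bar Q_{n+1},\bar Q_n]$, $n\ge0$, with the following properties, where $s_n=S(\bar Q_n)$.
\begin{itemize}
\item $s_0=T_*$, and $\psi_1,\psi_2,\psi_3$ vanish at the final time.
\item Coordinate $j_n$ of $\bar Q_n-\bar Q_{n+1}$ vanishes.
\item For $n\ge1$, the three functions $h_k$ of the gate $G_n$ vanish at time $t_*+s_n$.
\item $(\bar Q_n,\bar Q_{n+1})/s_n=(P_n,P_{n+1})/S(P_n)+O(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $o=(o_n)_{n\ge0}$ with $o_n\in\R^3$ and $|o_n|\le3\eta$. Define $\bar Q_0$ by $\bar Q_{0,i}=1+o_{0,i}$ for $i\le3$ and $S(\bar Q_0)=T_*$. Define $\bar Q_{n+1}$ by the second property and by $G_{n+1}(\bar Q_{n+1})=S(\bar Q_{n+1})\,o_{n+1}$. Then the last property holds. So the $\bar Q_n$ decrease geometrically to $0$ and define a monotone path, hence a control.

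Let $o'_0$ be minus the final errors in $\psi_1,\psi_2,\psi_3$. For $n\ge1$, let $o'_n$ have the entries $-(E_k(t_*+s_n)-E_k(t_*))/s_n$, where $k$ runs over the gate $G_n$. By \ref{E1}, $|o_n'|\le3\eta$. By \ref{E1} and \ref{E2}, the map $o\mapsto o'$ is continuous in the product topology. The Schauder--Tychonoff theorem gives a fixed point, which has the four properties.

It remains to check the state constraint after $t_*$, where $h_0\ge0$. Consider an edge of $y^\sigma$ corresponding to $I$. For the tube forms of $I$, \eqref{eq:Hbar} is at least $(c-C\eta)s$. For the gate forms in $\mathcal K_I$, it vanishes at the node, and it has the right sign on the edge by \eqref{eq:signs} and \ref{E1}.
\end{proof}

We fix one such $\Xi^\sigma$ for each $\sigma$.

\begin{lemma}\label{lem:compare}
Let $\sigma=w\tau$ and $\sigma'=w\tau'$ have a common prefix $w$ of length $k\ge0$. Put $N=km$, $s=\min(s_N,s_N')$, $\theta=s/4$, and
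\[\mathbb S=\Delta\int_0^sy\otimes dy,\qquad q_2=\Delta\int_0^s\xi(y)\,dS(y),\]
where $\Delta$ compares $y^\sigma$ with $y^{\sigma'}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $|s_N-s'_N|+\sup_{[s,T_*]}|\Delta y|\le C\eta(|\mathbb S|+s^3)\le C\eta s^2$;
\item $|y^\sigma-\theta\,\Pi^\tau(\cdot/\theta)|\le C\eta s$ on $[0,s]$;
\item $|\mathbb S|\le C(|q_2|+\eta s^3)$ and $\big|\Delta\int_0^s\omega(y,dy)\big|\le C\eta(|q_2|+s^3)$.
\end{enumerate}
In particular, $\sigma\mapsto\Xi^\sigma$ is continuous for the uniform norm.
\end{lemma}

\begin{proof}
Let $M=\max_{n\le N}|\Delta\bar Q_n|$. The left-hand side of (a) is at most $CM$. By \ref{E3}, all the $\Delta E$ are $O(\eta(M+|\mathbb S|+s^3))$ after time $t_*+s$. Subtract the equations of Lemma \ref{lem:spiral} for $\sigma$ and $\sigma'$, and use \eqref{eq:Hbar} and \ref{E1}. This gives the same bound for $\Delta\bar Q_0$, and for $G_n(\Delta\bar Q_n)$ when $n\le N$. Lemma \ref{lem:rec} yields $M\le C\eta(M+|\mathbb S|+s^3)$, which proves (a).

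Next, replace each gate form $\ell_k$ by $\ell_k+E'_k$, with $E'_k$ given by \ref{E3} at $t_0=t_*$. The resulting gates $\tilde G$ do not depend on $\sigma$, and their kernels are $O(\eta)$-close to the original ones. Let $\tilde\one$ be the point of $\ker\tilde G_\one$ with $S(\tilde\one)=4$. Put the nodes on the new kernels, keeping coordinate $j_n$ constant on link $n$. We obtain two loops $\tilde\Pi^\iota$, going from $\rho_\iota\tilde\one$ to $\tilde\one$, with $\rho_\iota=\rho+O(\eta)$. Their rescalings form a path $\tilde\Pi^\tau$ with nodes $\tilde P_n$. By Lemma \ref{lem:rec}, $|\tilde\Pi^\tau-\Pi^\tau|\le C\eta$.

We have $\tilde G_n(\bar Q_n)=O(\eta s_n^2)$: this follows from \ref{E3} for $n\ge1$, and from $\bar Q_0=\one+O(\eta)$ for $n=0$. Put $V_n=\bar Q_{N+n}-\theta\tilde P_n$. Then $G_{N+n}(V_n)=O(\eta s^2+\eta|V_n|)$, and $S(V_0)=O(\eta s^2)$ by (a). Lemma \ref{lem:rec} gives $\sup|V_n|\le C\eta s^2$. Thus
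\begin{equation}\label{eq:tangent}
|y^\sigma-\theta\,\tilde\Pi^\tau(\cdot/\theta)|\le C\eta s^2\quad\text{on }[0,s],
\end{equation}
which implies (b).

Write $\int_{\tilde\Pi^\iota}y\otimes dy=(1-\rho_\iota^2)\mathbb T_\iota$ and $\varrho_l=\rho_{\tau_0}\cdots\rho_{\tau_{l-1}}$. Then
\[\int_{\tilde\Pi^\tau}y\otimes dy=\sum_{l\ge0}(\varrho_l^2-\varrho_{l+1}^2)\,\mathbb T_{\tau_l}\]
is a convex combination of $\mathbb T_0$ and $\mathbb T_1$. By \eqref{eq:tangent} for $\sigma$ and $\sigma'$, it follows that $\mathbb S=a(\mathbb T_1-\mathbb T_0)+O(\eta s^3)$ for some $a\in\R$. On $\mathbb T_1-\mathbb T_0$, the form $\xi\otimes S$ takes the value $b_2/(1-\rho^2)+O(\eta)$, so $|a|\le C(|q_2|+\eta s^3)$. The form $\omega$ takes a value $O(\eta)$ there, because $\A(\Pi^0)=\A(\Pi^1)$. This proves (c).
\end{proof}

\section{Domination by the spiral controls}\label{sec:rigid}

\begin{proposition}\label{prop:rigid}
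The parameters $\eps,\Lambda,\lambda$ can be chosen so that the following holds for small $\eta$. For every feasible control $\Xi$ there is $\sigma$ such that
\[\min\big\{J(\Xi)-J(\Xi^\sigma),\;R(\Xi)-R(\Xi^\sigma)\big\}\ge c\int_0^6|\Xi-\Xi^\sigma|\,dt .\]
\end{proposition}

\begin{proof}
In this proof the constants do not depend on $\Lambda$, $\lambda$ or $z_0$. Associate with $\Xi$ the monotone path
\[y(s)=Y(t_*+s)-Y(t_*)+|Z(t_*+s)-Z(t_*)|\,e_1,\qquad 0\le s\le T_* .\]
By Lemma \ref{lem:compare} and compactness, we can choose $\sigma$ minimizing $\int_0^{T_*}|y-y^\sigma|$. Let $\Delta$ compare $\Xi$ with $\Xi^\sigma$, and $y$ with $y^\sigma$. Put
\[\delta=|\Delta\Xi(t_*)|+|Z(6)-Z(t_*)|+|\Delta\Xi(6)|,\qquad D=\delta+\int_0^6|\Delta\Xi|,\qquad\delta'=\delta+\eta D.\]
We may assume that $D>0$. Note that $|y(s)-Y(t_*+s)|\le\delta$ and $|\Delta Z(t_*+s)|\le\delta$.

\medskip\noindent\emph{Step 1: before the corner.}
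Along $\Xi$, the function $h_0$ has slope at least $\frac12$, and it is at most $\eta D$ at time $t_*$. So it is negative before $t_*-2\eta D$, and there $h_1,\dots,h_p$ must all be nonnegative. Hence on $[0,t_*]$,
\begin{equation}\label{eq:early}
Z_k-\kappa(t-1)+(\ell_k+\kappa S)(Y)+E_k\ge-C\eta D,\qquad k\ge1 .
\end{equation}
Together with $Z_k\ge0$, \eqref{eq:prep} and \ref{E2}, this gives $\Delta Z_k\ge-C|Y|-C\eta(|\Delta\Xi|+D)$. Since $S(\Delta\Xi)=0$, we also have $|\Delta\Xi|\le2|Y|+2\sum_{k\ge1}|\Delta Z_k|$. Therefore
\begin{equation}\label{eq:P1}
\sum_{k\ge1}\Delta Z_k(t)\ge\tfrac13|\Delta\Xi(t)|-C|Y(t_*)|-C\eta D,\qquad t\le t_* .
\end{equation}
Put $z_*=\sum_{k\ge1}\Delta Z_k(t_*)$. Along $\Xi^\sigma$, all the $h_k$ vanish at $t_*$. Summing \eqref{eq:early} at $t_*$ and using \eqref{eq:dummy}, we get $z_*\ge|Y(t_*)|-C\eta D$. So $|\Delta\Xi(t_*)|\le Cz_*+C\eta D$ by \eqref{eq:P1}.

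Next, $\Delta Z_0(t_*)=-z_*-|Y(t_*)|$, and the endpoint constraints give $\Delta Y_i(6)\ge-\eta D$ for $i\le3$. Using $S(\Delta\Xi(6))=0$ to bound $\Delta Y_4(6)$, we conclude that
\begin{equation}\label{eq:P2}
\Phi(\Delta\Xi(6))\ge z_*+|Z(6)-Z(t_*)|+\sum_{i\le3}|\Delta Y_i(6)|-C\eta D\ge c\delta-C\eta D .
\end{equation}

In Steps 2--4 we show that
\begin{equation}\label{eq:area}
\A(y^\sigma)-\A(y)\ge c\int_0^{T_*}|\Delta y|-C\delta' .
\end{equation}
We use a small constant $\eps_1$ that depends only on Section \ref{sec:cone}. We then take $\eps\le\eps_1$ as specified in Step 4, and after that a large constant $C_*$. We may assume that $C_*\delta'<1$, since otherwise \eqref{eq:area} is trivial.

\medskip\noindent\emph{Step 2: crossing the gates.}
Let $H_k(s)$ and $\bar H_k(s)$ be the values of $h_k$ at time $t_*+s$ along $\Xi$ and $\Xi^\sigma$. For $k\ge1$, \ref{E1}, \ref{E2} and \eqref{eq:Hbar} give
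\begin{equation}\label{eq:H}
H_k-\bar H_k=\ell_k(\Delta y)+O(\eta|\Delta y|+\delta'),\qquad H_k=\ell_k(y)+O(\eta s+\delta').
\end{equation}
For each $s$, feasibility provides an edge $I$ such that $H_k(s)\ge0$ for all $k\in\mathcal K_I$. The distance to a polyhedral cone is at most a constant times the violation of its defining inequalities. So for this edge,
\begin{equation}\label{eq:near}
\dist(y(s),\R_+I)\le\eps s+C(\eta s+\delta').
\end{equation}

Let $\hat s$ be the largest $s\in[C_*\delta',T_*]$ with $|\Delta y(s)|\ge\eps_1s$, and let $\hat s=C_*\delta'$ if there is none. Let $N$ be the largest multiple of $m$ with $s_N\ge2\hat s$, and let $N=0$ if there is none. Then $\hat s\le s_N\le3\hat s$.

Fix $1\le n\le N$. For $s>\hat s$, \eqref{eq:H} gives $|H_k-\bar H_k|\le C_0\eps_1s$ for the three forms of the gate $G_n$, provided that $C_*$ is large. The corresponding $\bar H_k$ vanish at $s_n$. By \eqref{eq:signs}, there is an interval centered at $s_n$, of length at most $C_0\eps_1s_n$, such that $H_\beta<0$ at its left end and $H_\alpha<0$ at its right end. For small $\eps_1$, these intervals are pairwise disjoint and contained in $(\hat s,T_*)$.

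On this interval, $y(s)$ is within $C_0\eps_1s$ of $\R_+P_n$. So the edge $I$ in \eqref{eq:near} is adjacent to that ray. The interval is therefore covered by the closed sets $\{H_\alpha\ge0\}$ and $\{H_\beta,H_{\beta'}\ge0\}$. The first contains its left end and the second its right end, so they have a common point $\tilde s_n$.

Put $Q_n=y(\tilde s_n)$ for $1\le n\le N$, $Q_0=y(T_*)$, and $V_n=Q_n-\bar Q_n$. Then $|V_0|\le C\delta$ and $|V_n|\le C_0\eps_1s_n$. We also have $|\tilde s_n-s_n|\le|V_n|$ and $|\Delta y(\tilde s_n)|\le2|V_n|$. So $H_k(\tilde s_n)\ge0=\bar H_k(s_n)$, together with \eqref{eq:Hbar} and \eqref{eq:H}, yields
\begin{equation}\label{eq:gate}
G_n(V_n)\ge-C(\eta|V_n|+\delta').
\end{equation}
This also holds for $n=0$.

\medskip\noindent\emph{Step 3: the links above $Q_N$.}
For $n<N$, let $\phi_n$ be $\W_n(Q_n)-\W_{n+1}(Q_{n+1})$ minus the area of $y$ between $Q_{n+1}$ and $Q_n$. Let $\phi_\infty$ be $\W_N(Q_N)$ minus the area of $y$ up to $Q_N$. Define $\bar\phi_n$ and $\bar\phi_\infty$ likewise for $y^\sigma$ and the $\bar Q_n$. Telescoping gives
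\begin{equation}\label{eq:tele}
\A(y^\sigma)-\A(y)=\sum_{n<N}(\phi_n-\bar\phi_n)+\phi_\infty-\bar\phi_\infty+O(\delta).
\end{equation}
By Lemma \ref{lem:link}, $\bar\phi_n=F_n(\bar Q_n,\bar Q_{n+1})$. By Lemma \ref{lem:spiral}, $\chi_n(\bar Q_n,\bar Q_{n+1})=O(\eta s_n)$.

Write $\chi_n$ for $\chi_n(V_n,V_{n+1})$. Its last entry is nonnegative because $y$ is monotone, and its other entries obey \eqref{eq:gate}. Also $|\chi_n|\le C_0\eps_1s_n$, so for small $\eps_1$ the positive entries of $\mu$ absorb the variation of $F_2$. This gives
\[F_n(Q_n,Q_{n+1})-F_n(\bar Q_n,\bar Q_{n+1})\ge c_0s_n|\chi_n|-Cs_n\big(\eta|V_n|+\eta|V_{n+1}|+\delta'\big).\]
The $s_n$ decay geometrically, so Lemma \ref{lem:rec} gives
\[\Sigma:=\sum_{n\le N}s_n|V_n|\le C_0\sum_{n<N}s_n|\chi_n|+C\delta .\]
By Lemma \ref{lem:link}, there is therefore $c_1>0$, depending only on Section \ref{sec:cone}, such that
\begin{equation}\label{eq:links}
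\begin{aligned}
\sum_{n<N}(\phi_n-\bar\phi_n)&\ge2c_1\Sigma+\tfrac16\sum_{n<N}\int\big|y-[Q_{n+1},Q_n]\big|-C\delta'\\
&\ge c_1\Sigma+c\int_{S(Q_N)}^{T_*}|\Delta y|-C\delta' .
\end{aligned}
\end{equation}
The second inequality holds because $[Q_{n+1},Q_n]$ stays within $C_0(|V_n|+|V_{n+1}|)$ of $y^\sigma$.

\medskip\noindent\emph{Step 4: the path below $Q_N$.}
Put $\theta=s_N/4$. We have $\int_0^{S(Q_N)}|\Delta y|\le C\theta^2$. In view of \eqref{eq:tele} and \eqref{eq:links}, inequality \eqref{eq:area} will follow from
\begin{equation}\label{eq:tail}
\phi_\infty-\bar\phi_\infty+c_1\theta|V_N|\ge c\theta^2-C\delta' .
\end{equation}
If $\hat s=C_*\delta'$, then $\theta=O(\delta')$ and the left-hand side is $O(\theta^2)$, so \eqref{eq:tail} holds. Otherwise $|\Delta y(\hat s)|\ge\eps_1\hat s$. As $\Delta y$ is $2$-Lipschitz,
\begin{equation}\label{eq:dev}
\int_0^{s_N}|\Delta y|\ge\tfrac14\eps_1^2\hat s^2\ge\tfrac49\eps_1^2\theta^2 .
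\end{equation}
We choose $\eps$ from Lemma \ref{lem:tube}, with the above $c_1$ and with $\eps_2=\eps_1^2/100$. Consider the path $y(\theta\,\cdot)/\theta$, stopped at $Q_N/\theta=\one+V_N/\theta+O(\eta)$. Since $\delta'\le4\theta/C_*$, it satisfies the first three hypotheses of that lemma by \eqref{eq:near} and \eqref{eq:gate}.

Suppose that it satisfies the fourth as well. Then for some $\tau$ we have $|y-\theta\Pi^\tau(\cdot/\theta)|\le3\eps_2\theta$ on $[0,s_N]$. Let $w$ consist of the first $N/m$ symbols of $\sigma$. The minimality of $\sigma$ and Lemma \ref{lem:compare}(a),(b) give
\[\int_0^{s_N}|\Delta y|\le\int_0^{s_N}|y-y^{w\tau}|+\int_{s_N}^{T_*}|y^\sigma-y^{w\tau}|\le(12\eps_2+C\eta)\theta^2,\]
which contradicts \eqref{eq:dev}. So the fourth hypothesis fails, and $\phi_\infty+c_1\theta|V_N|\ge(\eps-C\eta)\theta^2$. Since $\bar\phi_\infty=\sum_{n\ge N}F_n(\bar Q_n,\bar Q_{n+1})=O(\eta\theta^2)$, this proves \eqref{eq:tail}, and hence \eqref{eq:area}.

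\medskip\noindent\emph{Step 5: conclusion.}
We have $|\A(Y)-\A(y)|\le C\delta$. So \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:area} give
\[\Delta\B\ge(c\Lambda-C)\delta+c\int_0^6|\Delta\Xi|-C(1+\Lambda)\eta D.\]
Fix $\Lambda$ large. Then $\Delta\B\ge cD$ for small $\eta$. By \eqref{eq:RJ} and \ref{E2}, both $\Delta J$ and $\Delta R$ differ from $\Delta\B$ by at most $(C\lambda+\eta)D$. It remains to fix $\lambda$ small.
\end{proof}

\section{Density of the gaps}\label{sec:dense}

Write $R(\sigma)=R(\Xi^\sigma)$ and $J(\sigma)=J(\Xi^\sigma)$. These are continuous functions of $\sigma$. We denote the constant sequences by $\bar0$ and $\bar1$.

\begin{lemma}\label{lem:knap}
For small $\eta$, the following hold for every finite word $w$.
\begin{enumerate}[label=K\arabic*.,ref=K\arabic*,leftmargin=*]
\item\label{K1} If $\sigma\ge\sigma'$ term by term and $\sigma\ne\sigma'$, then $R(\sigma)>R(\sigma')$.
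\item\label{K2} $R(w0\bar1)>R(w1\bar0)$.
\item\label{K3} If $\sigma$ begins with $w1$, $\sigma'$ begins with $w0$, and $R(\sigma')\le R(\sigma)$, then $J(\sigma')\ge J(\sigma)+c\,8^{-|w|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:compare}, with $w$ the longest common prefix. Put $q_3=\Delta\int_0^s\xi(y)S(y)\,dS(y)$. The two controls have the same $Z$ component. By \eqref{eq:RJ}, \ref{E3} and parts (a) and (c) of that lemma,
\[\Delta R=\lambda q_2+O\big(\eta(|q_2|+s^3)\big),\qquad\Delta J=-\lambda q_2-\lambda q_3+O\big(\eta(|q_2|+s^3)\big).\]
By part (b) and \eqref{eq:moments},
\[q_i=\theta^i\Big(b_i\sum_{l\ge0}\rho^{il}(\tau_l-\tau'_l)+O(\eta)\Big),\qquad i=2,3.\]
For $i=2$, the sum is at least $1$ in case \ref{K1}, and it equals $\frac97-1$ in case \ref{K2}. This proves both.

In case \ref{K3}, the sum for $i=3$ is at least $1-\frac{27}{37}$, so $q_3\ge cs^3$. The hypothesis $\Delta R\ge0$ gives $q_2\ge-C\eta s^3$. Hence $-\lambda q_2+C\eta|q_2|\le C\eta s^3$, and so $\Delta J\le-cs^3$. Finally, $s\ge2^{-|w|}$ by Lemma \ref{lem:spiral}.
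\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $z_0$ so that $0$ is the midpoint of $[R(\bar0),R(\bar1)]$ for $\PP_0$. By \eqref{eq:prep} and Lemma \ref{lem:compare}(b), the endpoints of this interval move by $O(\eta)$ in $\mathcal N$. So the interval contains a fixed interval $(-r_*,r_*)$. Let $\PP\in\mathcal N$ and $|r|<r_*$.

\medskip\noindent\emph{The relaxed minimizer.}
Define the greedy sequence $\sigma(r)$ as follows. If the word $w$ has been chosen, the next symbol is $1$ if $R(w1\bar0)\le r$, and $0$ otherwise. By \ref{K2}, every prefix $w$ satisfies $R(w\bar0)\le r\le R(w\bar1)$. So $R(\sigma(r))=r$ by continuity.

By \ref{K1}, every lexicographically larger sequence has $R>r$. By \ref{K3}, every smaller sequence with $R\le r$ has a strictly larger cost. Proposition \ref{prop:rigid} now shows that $\Xi^{\sigma(r)}$ is the unique relaxed minimizer of $\PP^r$. In particular, $\My(\overline\Omega,\overline X)=J(\sigma(r))$.

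\medskip\noindent\emph{The classical value.}
Put $J_-(r)=\inf\{J(\sigma):R(\sigma)<r\}$, which is finite. We claim that for $\PP^r$,
\begin{equation}\label{eq:Mc}
J_-(r)\le\Mc(\overline\Omega,\overline X)\le\My(\Omega,X)\le J_-(r).
\end{equation}
A classical control differs from every $\Xi^\sigma$, so Proposition \ref{prop:rigid} gives the first inequality. The second holds because classical controls are uniformly dense among all controls, and curves and costs depend continuously on $\Xi$.

For the third, let $R(\sigma)<r$. Let $v$ have components $v_Y=(1,1,1,0)$ and $v_Z=(0,M,\dots,M)$, with $M>0$ so large that $\ell_k(v_Y)+M/2\ge1$ for all $k$. For small $a>0$, let $\Xi_a$ go linearly from $0$ to $av$, and then put $\Xi_a(t+a|v|)=av+\Xi^\sigma(t)$. By \ref{E1} and \ref{E2}, each $h_k$ at time $t+a|v|$ exceeds its value along $\Xi^\sigma$ at time $t$ by at least $(1-C\eta)a$. The final values of $\psi_1,\psi_2,\psi_3$ increase by at least as much, because the last edge of $y^\sigma$ has direction $e_4$. Since $\mathbf x_0\in\Omega$, the control $\Xi_a$ is admissible for $(\Omega,X)$ when $a$ is small. Its cost tends to $J(\sigma)$. This proves \eqref{eq:Mc}, and hence (iii).

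\medskip\noindent\emph{The gaps.}
Suppose that $\sigma(r)=w\bar0$. By \ref{K1}, a sequence with $R<r$ does not begin with $w$, and it is lexicographically smaller than $\sigma(r)$. So \ref{K3} gives
\begin{equation}\label{eq:jump}
J_-(r)\ge J(\sigma(r))+c\,8^{-|w|},
\end{equation}
and $\PP^r$ has a gap.

For general $r$, let $\sigma^k$ consist of the first $k$ symbols of $\sigma(r)$ followed by zeros, and put $r_k=R(\sigma^k)$. Then $r_k\le r$ and $r_k\to r$. By \ref{K1}, the greedy rule for $r_k$ makes the same first $k$ choices and then only chooses zeros, so $\sigma(r_k)=\sigma^k$. Hence the levels with a gap are dense.

If $\sigma(r)$ contains infinitely many ones, then $r_k<r$. So $J_-(r)\le\lim J(\sigma^k)=J(\sigma(r))$, and there is no gap. Thus $\PP^r$ has a gap exactly when $\sigma(r)$ is eventually zero, which proves (i).

\medskip\noindent\emph{Abnormality.}
Suppose that $\Xi^{\sigma(r)}$ satisfies \eqref{eq:normal} for some control $\Xi'$. Note that the constraint $\psi_4+r\ge0$ is active. Let $\gamma_a$ be the curve of $(1-a)\Xi^{\sigma^k}+a\Xi'$. The curve $\gamma_a$ and its derivative in $a$ depend continuously on the controls for the uniform norm (see Appendix \ref{appendix}).

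By compactness, there is therefore $a_0>0$ such that the following holds for large $k$ and $0\le a\le a_0$. We have $\partial_ah_i(\gamma_a(t))>0$ whenever $h_i(\gamma_a(t))=h(\gamma_a(t))\in[-a_0,a_0]$. The analogous statement holds for $\psi_1,\psi_2,\psi_3$ at the final time, and $\partial_aR<0$.

The Lipschitz function $a\mapsto h(\gamma_a(t))$ thus increases wherever it is close to zero, so it cannot become negative. Hence these controls are feasible, and they have $R<r_k$ for $a>0$. Proposition \ref{prop:rigid} shows that they cost at least $J_-(r_k)$. Letting $a\to0$ contradicts \eqref{eq:jump} at the level $r_k$. This proves (ii).

\medskip\noindent\emph{Free endpoint.}
Add $\Theta(4-h_0)$ to each $\psi_i$ in $\PP_0$. This term vanishes at the final time along every curve of $\PP_0$, so the proof above is unchanged. For large $\Theta$, the new $\psi_i$ are strictly decreasing along all curves of all nearby problems. Imposing them at the final time is then equivalent to imposing them at all times.
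\end{proof}

\section{Conclusion and open questions}

Every relaxation gap can be removed by a small perturbation. We have shown that, on domains with re-entrant corners, there are open sets of problems in which no perturbation removes gaps in a stable way and no relaxed minimizer is normal. This already happens for quadratic data and affine constraints in general position.

The gates in our construction are re-entrant corners. We do not know whether the problems without a gap contain an open and dense set when $\partial\Omega$ is smooth or has only convex corners. We also do not know the smallest dimension in which gaps can be locally dense; we made no attempt to keep ours small.

\appendix
\section{Proof of Lemma \ref{lem:errors}}\label{appendix}

Consider first a system $d\mathbf x=V(\mathbf x)\,d\Xi=\sum_uV_u(\mathbf x)\,d\Xi_u$ and an output $\varphi(\mathbf x(t))$. Assume that the $V_u$ and $\varphi$ are bounded in $C^2$ on a convex set containing the trajectories. We show that the output satisfies \ref{E1}--\ref{E3} with a constant $C$ in place of $\eta$.

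Property \ref{E1} is clear. For two controls $\Xi,\Xi'$ and $t_1\le t$, write
\[\Delta\mathbf x(t)=\Delta\mathbf x(t_1)+\int_{t_1}^t\big(V(\mathbf x)-V(\mathbf x')\big)\,d\Xi+\int_{t_1}^tV(\mathbf x')\,d\Delta\Xi .\]
Integrate the last term by parts and apply Gronwall's lemma. This gives
\begin{equation}\label{eq:gronwall}
|\Delta\mathbf x(t)|\le C\Big(|\Delta\mathbf x(t_1)|+|\Delta\Xi(t_1)|+|\Delta\Xi(t)|+\int_{t_1}^t|\Delta\Xi|\Big).
\end{equation}
Taking $t_1=0$ proves \ref{E2}. Applied to the control system and to its variational equation, the same estimate gives the continuity statements used in Section \ref{sec:dense}. Next, the second-order Chen--Fliess expansion reads
\[\mathbf x(t_0+s)=\mathbf x(t_0)+\sum_uV_u\,\Xi_{0,u}(s)+\sum_{u,u'}(DV_{u'}V_u)\int_0^s\Xi_{0,u}\,d\Xi_{0,u'}+O(s^3),\]
with the coefficients evaluated at $\mathbf x(t_0)$. It gives the first part of \ref{E3}. Together with \eqref{eq:gronwall} for $t_1=t_0+s$, it gives the second.

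Now fix a ball containing all curves of $\PP_0$ in its interior. Let $\eta_0>0$ be the $C^3$ distance from $\PP$ to $\PP_0$ over this ball, after rescaling time. Put $\PP_a=\PP_0+a(\PP-\PP_0)/\eta_0$ for $0\le a\le\eta_0$. For small $\eta_0$, the curves of $\PP_a$ stay in the ball. Let $\mathbf x$ consist of the time, the state and the accumulated cost of $\PP_a$, together with their derivatives in $a$. Then $\mathbf x$ solves a system of the above kind, with bounds independent of $a$ and $\PP$. The derivative in $a$ of each quantity under consideration is an output of this system. Integrating over $a\in[0,\eta_0]$ gives \ref{E1}--\ref{E3} with $\eta=C\eta_0$. \qed

\end{document}
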